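\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\osc}{osc}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ua}{\underline{a}}
\newcommand{\ub}{\underline{\beta}}

\begin{document}

\title{Almost Sure Consensus of Integrator Agents Whose Unknown Gain Signs
May Reverse at Every Sampling Instant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive consensus algorithms for unknown control directions search for the
sign of each gain, and so rely on that sign staying fixed. This paper shows
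that consensus remains possible when every sign may reverse at every sampling
instant. The agents are synchronously sampled single integrators (SI) or double
integrators (DI). They use only noise-free relative measurements and private
coin tosses. The gains are bounded and cannot anticipate the current toss,
nonzero weights are bounded above and below, and a link counts only at samples
where the mean gain of its receiver is bounded away from zero. For SI agents, a
memoryless law with small enough feedback gain drives all states almost surely
to the initial minimum whenever the recurring links form a strongly connected
graph. The main result covers topologies that uniformly jointly contain a
spanning tree, provided the roots do not depend on the tosses. With a common
step counter and no knowledge of the network or the gains, both SI and DI
agents reach consensus almost surely. With parameters tuned to known bounds,
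convergence is exponential. Finally, for SI agents no deterministic sampled
algorithm tolerates all such reversals, and the pairwise overshoot tail of the
memoryless law is optimal up to a constant factor.
\end{abstract}

\begin{IEEEkeywords}
Unknown control directions, multi-agent systems, consensus, randomized control,
martingales, switching topologies.
\end{IEEEkeywords}

\section{Introduction}

When the control directions are known, single-integrator agents reach consensus
from relative measurements as soon as the union of the topologies over every
window of some fixed length has a spanning tree \cite{moreau,renbeard}. A
natural question is how much of this survives when an agent does not know which
way its own input will move it.

The two standard tools are the Nussbaum gain \cite{nussbaum} and the nonlinear
PI method \cite{ortega}. They have been applied to fixed graphs in
\cite{chen,peng,psillakisPI} and to balanced, strongly connected switching
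graphs in \cite{psillakis}. Wang, Psillakis and Sun \cite{wps} treated
single-integrator (SI) and double-integrator (DI) agents on unbalanced
switching graphs with a jointly strongly connected basis. Their agents measure
their absolute states, and each topology has a dwell time and returns within a
bounded time. First-order agents on graphs that jointly contain a spanning tree
were later considered in \cite{wzs}.

These designs adjust a gain until its sign agrees with that of the plant, which
presupposes that there is a sign to agree with. For a single plant, extremum
seeking can follow a direction that changes slowly compared with a probing
signal \cite{scheinker}. Suppose instead that each direction may be reset at
every sampling instant, for example by an adversary who has seen the whole
past. No experiment then says anything about the effect of the next input. We
know of no earlier consensus algorithm for this situation on directed or
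switching graphs.

Our starting point is the structure of the proof in \cite{wps}. There, each
agent is bounded by an argument that does not involve the network, and
connectivity is used only afterwards. We obtain such a bound without any sign
information. An agent moves only when it lies above the weighted mean of its
neighbors, and it takes the sign of its input from a fair coin. Its height above
the initial minimum is then a nonnegative martingale, whatever the directions
do.

The contributions are as follows. The consensus results concern synchronously
sampled agents with bounded gains that cannot anticipate the current toss, and
with nonzero weights bounded above and below. Connectivity refers to the links
whose receiver has a mean gain bounded away from zero at that sample.
\begin{enumerate}
\item The memoryless law just described, with a small enough feedback gain,
gives almost sure consensus of SI agents on the initial minimum if the links
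that recur form a strongly connected graph. No bound on their return times is
needed (Theorem \ref{thm:min}).
\item The main results, Theorems \ref{thm:si} and \ref{thm:di}, recover the
spanning tree condition of \cite{moreau,renbeard} for SI and DI agents. The root
may change with time but must not depend on the tosses. All agents run the same
algorithm from a common step counter. They use no absolute states, labels,
messages or shared coins, and need no bounds on the network or the gains. If
such bounds are known, exponential convergence can be obtained.
\item For SI agents, randomization is necessary. Moreover, any successful
sampled algorithm overshoots by a factor $R$ with probability at least $1/(3R)$
for some gain, which the memoryless law matches up to a constant factor for each
pair of agents (Theorem \ref{thm:lower}).
\end{enumerate}
Unlike those of \cite{wps}, our guarantees are probabilistic even when the signs
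happen to be constant.

Several ingredients have precedents. It is classical that zero-mean
multiplicative noise can stabilize a scalar system almost surely \cite{mao}, and
Ranade and Sahai \cite{ranade} quantify what can be done through a random scalar
gain. Russo and Shorten \cite{russo} use noise to synchronize networks on fixed
undirected graphs under a spectral condition, and leave directed and switching
graphs for future work. Martingale methods are applied to consensus with
repulsive links in \cite{shi}. One-sided rules with known directions are
familiar from minimum and maximum consensus \cite{cortes}, and Lemma
\ref{lem:graph} is a maximum principle in the spirit of \cite{proskurnikov}. The
new steps here are the combination of a one-sided rule with a symmetric random
input, and a reordering stage that places a future root at the minimum with
probability bounded below.

Section \ref{sec:prelim} collects the tools and states the problem. Section
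\ref{sec:main} gives the algorithms and proves the theorems. Section
\ref{sec:ex} works out two examples and Section \ref{sec:concl} concludes. The
lemmas are proved in the appendices.

\textbf{Notations:} We write $s^+=\max\{s,0\}$. For $y\in\mathbb{R}^N$ and a
nonempty index set $W$, let $\osc_W y=\max_{i\in W}y_i-\min_{i\in W}y_i$. The
subscript is dropped when $W$ contains all indices. Note that $\osc$ is a
seminorm. ``Almost surely'' is abbreviated a.s.

\section{Problem formulation and preliminaries}\label{sec:prelim}

\subsection{Preliminaries}

Graphs are directed, with node set $\mathcal{V}=\{1,\dots,N\}$, $N\ge2$, and
weights $a_{ik}\ge0$, $a_{ii}=0$. The edge $(k,i)$ is present if $a_{ik}>0$, and
$k$ is then a neighbor of $i$. The Laplacian $L$ acts by
$(Ly)_i=\sum_k a_{ik}(y_i-y_k)$, and $d_i=\sum_k a_{ik}$ is the in-degree. A
\emph{root} is a node from which every other node can be reached along a
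directed path. A graph has a root exactly when it has a spanning tree.

Fix constants $0<\ua\le\bar d$. A Laplacian is called \emph{admissible} if every
nonzero weight is at least $\ua$ and every in-degree is at most $\bar d$. In that
case $|(Ly)_i|\le\bar d\osc y$. Put
\[
C_0=\frac{1}{\ua}\sum_{s=0}^{N-2}(\bar d/\ua)^s .
\]

\begin{lemma}\label{lem:graph}
Let $y\in\mathbb{R}^N$ and $\delta\ge0$, and let $\mathcal{G}'$ be a graph on
$W\subseteq\mathcal{V}$ with root $o$. Suppose that for each edge $(k,i)$ of
$\mathcal{G}'$ there is an admissible Laplacian $L$, which may depend on the
edge, in which $k$ is a neighbor of $i$, all neighbors of $i$ lie in $W$, and
$(Ly)_i\le\delta$. Then $\max_{i\in W}y_i\le y_o+C_0\delta$. If
$|(Ly)_i|\le\delta$ in every case, then $\osc_W y\le2C_0\delta$.
\end{lemma}
\begin{proof}See Appendix \ref{app:graph}.\end{proof}

We use two standard facts about martingales \cite{durrett}.
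\begin{itemize}
\item[(M1)] A nonnegative martingale $Z_n$ converges a.s.\ to a finite limit, and
$\PP(\sup_nZ_n\ge R)\le\EE Z_0/R$ for $R>0$.
\item[(M2)] If $X_j$ are martingale differences with $\sup_j\EE X_j^2<\infty$,
then $\sum_{j\le J}X_j=o(J^{3/4})$ a.s. Indeed, $\sum_jj^{-3/4}X_j$ is an
$L^2$-bounded martingale, and Kronecker's lemma applies.
\end{itemize}
The next lemma says when occasional large contractions outweigh moderate growth.

\begin{lemma}\label{lem:drift}
Let $(\F'_j)$ be a filtration. Let $V_j\ge0$ be finite and $\F'_j$-measurable,
and let $\bar V_j\ge V_{j+1}$ be $\F'_{j+1}$-measurable. Suppose that for all
$j\ge j_0$ and $\lambda\ge1$,
\begin{equation}\label{eq:drift}
\PP(\bar V_j>\lambda A_jV_j\mid\F'_j)\le\lambda^{-1/2},\qquad
\PP(V_{j+1}\le\epsilon_jV_j\mid\F'_j)\ge p_j,
\end{equation}
where $A_j\ge1$ and $\epsilon_j,p_j\in(0,1]$ are nonrandom.
\begin{itemize}
\item[(a)] If $\ln A_j\le j^{o(1)}$, $p_j\ge j^{-o(1)}$ and
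$\ln(1/\epsilon_j)\ge j^{1-o(1)}$, then $\bar V_j\le\exp(-j^{2-o(1)})$ a.s.
\item[(b)] If $(A_j,\epsilon_j,p_j)=(A,\epsilon,p)$ is constant and
$p\ln(1/\epsilon)>2+\ln A$, then $\bar V_j\to0$ exponentially a.s.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix \ref{app:drift}.\end{proof}

\subsection{Problem formulation}

The network consists of $N$ SI agents
\begin{equation}\label{eq:si}
\dot x_i=b_i(t)u_i
\end{equation}
or of $N$ DI agents
\begin{equation}\label{eq:di}
\dot x_i=v_i,\qquad\dot v_i=b_i(t)u_i .
\end{equation}
All variables are scalar, the initial states are arbitrary and nonrandom, and
the gains $b_i$ are unknown measurable functions. Fix any sampling period $h>0$
and let $t_n=nh$. The value of a signal at $t_n$ is written with square brackets,
as in $x[n]$ and $L[n]$, where $L(t)$ is the Laplacian of the current topology.
At step $n$, agent $i$ measures $e_i[n]=(L[n]x[n])_i$, and a DI agent also
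measures $(L[n]v[n])_i$. The agent then tosses a private coin with two or three
equally likely outcomes and holds an input $u_i[n]$ on $[t_n,t_{n+1})$. For SI
agents,
\begin{equation}\label{eq:step}
x_i[n+1]=x_i[n]+\beta_i[n]u_i[n],\qquad
\beta_i[n]:=\int_{t_n}^{t_{n+1}}b_i(s)\,ds .
\end{equation}

\begin{assumption}\label{as:basic}
Every $L[n]$ is admissible and $|b_i(t)|\le\bar b$. There is a filtration
$(\F_n)$ such that $L[n]$, the gains on $[t_n,t_{n+1})$ and all tosses before
step $n$ are $\F_n$-measurable. The tosses at step $n$ are independent of each
other and of $\F_n$.
\end{assumption}

We put $\Gamma=h\bar b\bar d$ and fix a constant $\ub>0$.

\begin{definition}
The edge $(k,i)$ is \emph{effective} at step $n$ if $a_{ik}[n]>0$ and
$|\beta_i[n]|\ge\ub$.
\end{definition}

Each consensus theorem uses one of the following connectivity assumptions.

\begin{assumption}\label{as:strong}
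Almost surely, the edges that are effective at infinitely many steps form a
strongly connected graph on $\mathcal{V}$.
\end{assumption}

\begin{assumption}\label{as:root}
There are an integer $T\ge1$ and a nonrandom sequence of agents $o[n]$ such that,
a.s.\ for every $n$, the edges effective at one or more of the steps
$n,\dots,n+T-1$ form a graph on $\mathcal{V}$ with root $o[n]$.
\end{assumption}

\begin{remark}
None of the assumptions restricts the signs of the $\beta_i[n]$. They may be
fixed in advance or chosen with full knowledge of the past. Suppose that $|b_i|$
is bounded away from zero and that its sign changes, in any manner, at sampling
instants only. Then every edge present is effective for a suitable $\ub$, and for
a nonrandom topology Assumption \ref{as:root} is the condition of
\cite{moreau,renbeard}. Sign changes between samples and periods of zero gain are
also allowed, as long as enough edges stay effective. Some such requirement is
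needed, since \eqref{eq:step} cannot move when $\beta\equiv0$.
\end{remark}

The objective is to ensure, a.s.\ and for all $i,k$, that
\begin{equation}\label{eq:objsi}
\lim_{t\to\infty}(x_i(t)-x_k(t))=0
\end{equation}
in the SI case, and that
\begin{equation}\label{eq:objdi}
\lim_{t\to\infty}(x_i(t)-x_k(t))=0,\qquad\lim_{t\to\infty}(v_i(t)-v_k(t))=0
\end{equation}
in the DI case. We refer to $N,T,\ua,\bar d,\ub$ and $h\bar b$ as \emph{the
bounds}.

\section{Main results}\label{sec:main}

\subsection{A memoryless algorithm for SI agents}

Let $\xi_i[n]$ be uniform on $\{-1,1\}$, and consider the one-sided law
\begin{equation}\label{eq:onesided}
u_i[n]=g\,\xi_i[n]\,e_i^+[n],\qquad 0<g\le1/\Gamma .
\end{equation}

\begin{lemma}\label{lem:barrier}
Let Assumption \ref{as:basic} hold, and apply \eqref{eq:onesided} from step $n_1$
on, with $x[n_1]$ bounded and $\F_{n_1}$-measurable. Put $m=\min_kx_k[n_1]$,
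$z_i=x_i-m$ and $\Phi=\sum_i\sqrt{z_i}$. For as long as the law is applied, the
following hold.
\begin{itemize}
\item[(a)] $|x_i(t)-x_i[n]|\le z_i[n]$ on $[t_n,t_{n+1}]$. In particular, an
agent with $z_i[n]=0$ does not move again. Each $z_i[n]$ is a nonnegative
martingale and $\Phi[n]$ is a supermartingale.
\item[(b)] Under Assumption \ref{as:root} there is $c_1>0$, depending only on the
bounds, such that
\[
\EE(\Phi[n+T]\mid\F_n)\le e^{-c_1g^2}\Phi[n]
\quad\text{on the event }\{z_{o[n]}[n]=0\}.
\]
\end{itemize}
\end{lemma}
\begin{proof}See Appendix \ref{app:barrier}.\end{proof}

\begin{theorem}\label{thm:min}
Let the SI agents \eqref{eq:si} satisfy Assumptions \ref{as:basic} and
\ref{as:strong} and use \eqref{eq:onesided}. Put $m=\min_kx_k(0)$. Then
$x_i(t)\to m$ and $u_i(t)\to0$ a.s.\ for every $i$. Moreover, $x_i(t)\ge m$ for
all $t$, and
\begin{equation}\label{eq:tail}
\PP\Big(\sup_nx_i[n]\ge m+R\Big)\le\frac{x_i(0)-m}{R},\qquad R>0 .
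\end{equation}
If, for some $T$, the effective edges of every $T$ consecutive steps form a
strongly connected graph, then the convergence is a.s.\ exponential.
\end{theorem}

\begin{proof}
Lemma \ref{lem:barrier}(a) and (M1) give $x_i(t)\ge m$, the bound
\eqref{eq:tail}, and a finite limit $y=\lim_nz[n]$. The increments of $z_i$ have
modulus $g|\beta_i[n]|e_i^+[n]$, so these numbers tend to zero.

Fix $\delta>0$ and an edge $(k,i)$ that is effective infinitely often. Along the
steps at which it is effective, $e_i^+[n]\to0$. Also $e_i[n]-(L[n]y)_i\to0$.
Hence $(L[n]y)_i\le\delta$ at one of these steps. An agent $o$ with $x_o(0)=m$
has $y_o=0$, and it is a root of the graph in Assumption \ref{as:strong}. Lemma
\ref{lem:graph} with $W=\mathcal{V}$ gives $\max_iy_i\le C_0\delta$. Since
$\delta$ is arbitrary, $y=0$. Thus $u_i\to0$, and Lemma \ref{lem:barrier}(a)
extends the convergence to the times between samples.

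Under the last hypothesis, Assumption \ref{as:root} holds with $o[n]\equiv o$.
Lemma \ref{lem:barrier} then gives
$\EE\Phi[n]\le e^{-c_1g^2\lfloor n/T\rfloor}\Phi[0]$. Exponential convergence
follows from Markov's inequality and the Borel--Cantelli lemma.
\end{proof}

\begin{remark}
Consider the setting of \cite{wps}, with $h$ no larger than the dwell time. Each
topology is then sampled at bounded intervals, and the union of the topologies is
strongly connected. The last statement of Theorem \ref{thm:min} therefore
applies. It makes no use of basis bicomponents or absolute positions.
\end{remark}

If idealized white noise inputs are permitted, then the sampling, the bound on
$g$ and the condition on mean gains can all be dropped.

\begin{corollary}\label{cor:ito}
Consider the It\^o system $dx_i=b_i(t)e_i^+(t)\,dW_i$ with $e=Lx$, where
$(W_1,\dots,W_N)$ is a standard Brownian motion. Let $b_i$ and $L$ be
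progressively measurable, with $|b_i|\le\bar b$ and $L(t)$ admissible. Suppose
that a.s.\ the edges $(k,i)$ with
$\int_0^\infty b_i^2\mathbf{1}_{\{a_{ik}>0\}}dt=\infty$ form a strongly connected
graph. Then $x_i(t)\to m=\min_kx_k(0)$ a.s.\ for every $i$.
\end{corollary}

\begin{proof}
The coefficients are uniformly Lipschitz, so there is a unique solution, with
finite moments. Let $\phi_i=(m-x_i)^+$. When $\phi_i>0$ we have
$e_i^+\le\bar d\max_k\phi_k$. By It\^o's formula, $f(t)=\EE\sum_i\phi_i^4(t)$
satisfies $f(t)\le6N\bar b^2\bar d^2\int_0^tf(s)\,ds$, so $f\equiv0$.

Each $x_i-m$ is therefore a nonnegative continuous martingale. It stays at zero
if it starts there. It converges, and so its quadratic variation
$\int_0^\infty b_i^2(e_i^+)^2dt$ is finite \cite{revuz}. Hence, for every edge in
the statement and every $\delta>0$, there are arbitrarily large $t$ with
$a_{ik}(t)>0$ and $e_i(t)\le\delta$. Now apply Lemma \ref{lem:graph} as in
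Theorem \ref{thm:min}.
\end{proof}

\subsection{Consensus algorithm design for SI agents under rooted topologies}

The law \eqref{eq:onesided} cannot lift followers that all lie below their
leader. We therefore alternate it with a short two-sided stage. Let $\chi_i[n]$
be uniform on $\{-1,0,1\}$. For positive integers $\kappa$ and $H$, a
\emph{$(\kappa,H)$-cycle} consists of $\kappa+H$ steps with
\begin{equation}\label{eq:cycle}
u_i[n]=\begin{cases}
\kappa\,\chi_i[n]\,e_i[n], &\text{in the first $\kappa$ steps (reordering)},\\
\kappa^{-1}\xi_i[n]\,e_i^+[n], &\text{in the last $H$ steps (descent)}.
\end{cases}
\end{equation}
The growth caused by a cycle has a tail bound that does not depend on $H$. With a
probability that also has a lower bound independent of $H$, the reordering puts a
future root at the minimum, and the descent then contracts exponentially in $H$.
The agents never need to know whether this has happened.

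In the next two lemmas Assumptions \ref{as:basic} and \ref{as:root} hold. The
cycle starts at a nonrandom step $n_0$ from a bounded $\F_{n_0}$-measurable
state, and $n_1=n_0+\kappa$, $n_2=n_1+H$.

\begin{lemma}\label{lem:reorder}
There is $\kappa_0\ge\Gamma$, depending only on the bounds, such that for every
$\kappa\ge\kappa_0$ and every agent $i^*$,
\[
\PP\Big(x_{i^*}[n_1]=\min_kx_k[n_1]\;\Big|\;\F_{n_0}\Big)\ge3^{-N\kappa}.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:reorder}.\end{proof}

\begin{lemma}\label{lem:cycle}
Let $\kappa\ge\kappa_0$ and define
\begin{equation}\label{eq:const}
B=(1+2\kappa\Gamma)^\kappa,\qquad p=\tfrac12\,3^{-N\kappa},\qquad
\epsilon=4N^2B\exp\Big(-\frac{2c_1}{\kappa^2}\Big\lfloor\frac{H}{NT}\Big\rfloor\Big).
\end{equation}
Then, for all $\lambda\ge1$,
\begin{align}
\PP\Big(\max_{n_0\le n\le n_2}\osc x[n]>\lambda NB\osc x[n_0]\;\Big|\;\F_{n_0}\Big)
&\le1/\lambda,\label{eq:harm}\\
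\PP\big(\osc x[n_2]\le\epsilon\osc x[n_0]\mid\F_{n_0}\big)&\ge p.\label{eq:gain}
\end{align}
\end{lemma}
\begin{proof}See Appendix \ref{app:cycle}.\end{proof}

\begin{theorem}\label{thm:si}
Let the SI agents \eqref{eq:si} satisfy Assumptions \ref{as:basic} and
\ref{as:root} and run successive $(\kappa_j,H_j)$-cycles, $j=1,2,\dots$. In each
of the following cases, a.s.\ all $x_i(t)$ converge to a common finite random
limit $x^*$ and all $u_i(t)\to0$. In particular, \eqref{eq:objsi} holds.
\begin{itemize}
\item[(a)] The parameters follow the schedule
\begin{equation}\label{eq:schedule}
\kappa_j=\big\lceil\sqrt{\ln(j+1)}\,\big\rceil,\qquad H_j=j,
\end{equation}
which uses none of the bounds. Then a.s., for every $\alpha\in(0,1)$,
$|x_i(t)-x^*|\le\exp(-t^\alpha)$ for all large $t$.
\item[(b)] The parameters are constant, $\kappa\ge\kappa_0$, and $H$ is large
enough in terms of $\kappa$ and the bounds. Then the convergence is a.s.\
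exponential.
\end{itemize}
\end{theorem}

\begin{proof}
Let $V_j$ and $\F'_j$ be $\osc x[n]$ and $\F_n$ at the start of cycle $j$. Let
$\bar V_j$ be the maximum of $\osc x[n]$ over that cycle, with both end points
included. Write $B_j,p_j,\epsilon_j$ for the numbers \eqref{eq:const}. Whenever
$\kappa_j\ge\kappa_0$ and $\epsilon_j\le1$, Lemma \ref{lem:cycle} gives
\eqref{eq:drift} with $A_j=NB_j$.

In case (a), $\kappa_j\to\infty$ and
\[
\ln A_j\le j^{o(1)},\qquad p_j=j^{-o(1)},\qquad\ln(1/\epsilon_j)=j^{1-o(1)} .
\]
Lemma \ref{lem:drift}(a) gives $\bar V_j\le\exp(-j^{2-o(1)})$. Cycle $j$ ends at
step $(1+o(1))j^2/2$, so $\osc x[n]\le\exp(-n^{1-o(1)})$.

In case (b), $A=NB$ and $p$ do not depend on $H$, whereas $\epsilon\to0$ as
$H\to\infty$. For large $H$, Lemma \ref{lem:drift}(b) shows that $\osc x[n]$
decays exponentially.

In cycle $j$ we have $|u_i[n]|\le\kappa_j\bar d\osc x[n]$. In both cases the
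inputs, and the tail integrals of $|\dot x_i|\le\bar b|u_i|$, therefore obey
bounds of the same form as $\osc x[n]$. Each $x_i(t)$ converges at the stated
rate, and the limits agree because $\osc x[n]\to0$.
\end{proof}

\begin{remark}
An agent that never has a neighbor never moves under \eqref{eq:cycle}. If there
is such a leader, then $x^*$ is its position.
\end{remark}

\subsection{Consensus algorithm design for DI agents}

As in \cite{wps}, we work with $q_i=v_i+\rho x_i$ and $r_i=(Lq)_i$. Only $r_i$,
which is a relative measurement, enters the input. For an integer
$M\ge\kappa+H$, a \emph{$(\kappa,H,M)$-cycle} lasts $M$ steps and uses
$\rho=1/(Mh)$. In its first $\kappa+H$ steps the agents apply \eqref{eq:cycle}
with $r_i$ in place of $e_i$. In the remaining steps they coast, with $u_i=0$.

The quantity $q_i/\rho$ is the position that agent $i$ would reach by coasting
for one cycle. When $M$ is large, a cycle that equalizes the $q_i$ therefore ends
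with almost equal positions. If the next cycle also equalizes the $q_i$, the
velocities become almost equal too.

\begin{theorem}\label{thm:di}
Let the DI agents \eqref{eq:di} satisfy Assumptions \ref{as:basic} and
\ref{as:root}. For $j=1,2,\dots$ let them run two consecutive
$(\kappa_j,H_j,M_j)$-cycles. In each of the following cases, a.s.\
\eqref{eq:objdi} holds, all $v_i(t)$ converge to a common finite random limit,
and all $u_i(t)\to0$.
\begin{itemize}
\item[(a)] The parameters are \eqref{eq:schedule} and
$M_j=\lceil\exp(j^{3/2})\rceil$, which use none of the bounds. Then
$\osc x(t)+\osc v(t)$ a.s.\ decays faster than every power of $t$.
\item[(b)] The parameters are constant, $\kappa\ge\kappa_0$, $H$ is large enough
in terms of $\kappa$ and the bounds, and $M$ satisfies \eqref{eq:M} below. Then
the decay is a.s.\ exponential.
\end{itemize}
\end{theorem}

\begin{proof}
Consider one cycle with $\kappa\ge\kappa_0$. Put $\ell=\kappa+H$ and
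$\Lambda=3+4\kappa\Gamma$, and take $B,p,\epsilon$ from \eqref{eq:const}. Suppose
that $93\epsilon\le1$ and
\begin{equation}\label{eq:M}
M\ge\ell\Lambda^\ell/\epsilon .
\end{equation}
The cycle starts at $n_0$, the coasting starts at $n_2=n_0+\ell$, and the cycle
ends at $n_3=n_0+M$. Define $w=\rho x$, $V=\osc w+\osc q$ and $V^0=V[n_0]$. Since
$v=q-w$, we have $\osc v\le V$.

\emph{Step 1: comparison with SI agents.} With $\psi[n]=(x[n+1]-x[n])/h$,
\begin{equation}\label{eq:wq}
w_i[n+1]=w_i[n]+\frac{\psi_i[n]}{M},\qquad
q_i[n+1]=q_i[n]+\beta_i[n]u_i[n]+\frac{\psi_i[n]}{M}.
\end{equation}
From $|u_i|\le\kappa\bar d\osc q$ and $|\psi_i-v_i|\le h\bar b|u_i|/2$ we get
$\osc\psi\le(1+\kappa\Gamma)V$. Hence $V[n+1]\le\Lambda V[n]$.

Let $\hat q[n]$, $n_0\le n\le n_2$, be the state of fictitious SI agents that
start from $q[n_0]$ and run a $(\kappa,H)$-cycle with the same gains, topologies
and tosses. Lemma \ref{lem:cycle} applies to $\hat q$. For given tosses, one step
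of \eqref{eq:step} under \eqref{eq:cycle} is Lipschitz in the seminorm $\osc$,
with constant $1+2\kappa\Gamma$. By \eqref{eq:wq}, the error
\[
E[n]=\osc(q[n]-\hat q[n])+\osc(w[n]-w[n_0])
\]
satisfies $E[n_0]=0$ and $E[n+1]\le\Lambda E[n]+\Lambda V[n]/M$. Induction gives
$E[n_0+s]\le s\Lambda^sV^0/M$. Thus \eqref{eq:M} yields
\begin{equation}\label{eq:err}
E[n]\le\epsilon V^0\quad(n_0\le n\le n_2),\qquad
\frac{\ell}{M}\osc v[n_2]\le\epsilon V^0 .
\end{equation}

\emph{Step 2: growth.} For $n_0\le n\le n_2$, \eqref{eq:err} gives
$V[n]\le\osc\hat q[n]+2V^0$. During coasting, with $\sigma=(n-n_2)/M\in[0,1]$,
\[
w[n]=(1-\sigma)w[n_2]+\sigma q[n_2],\qquad q[n]=(1+\sigma)q[n_2]-\sigma w[n_2],
\]
so $V[n]\le3V[n_2]$. By \eqref{eq:harm}, for $\mu\ge1$ the maximum of $V$ over
the cycle exceeds $9\mu NBV^0$ with conditional probability at most $1/\mu$. Apply
this to two consecutive cycles with $\mu=2\sqrt\lambda$. The maximum over the
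pair exceeds $\lambda(18NB)^2V^0$ with conditional probability at most
$\lambda^{-1/2}$.

\emph{Step 3: contraction.} Call the cycle successful if
$\osc\hat q[n_2]\le\epsilon\osc q[n_0]$. At the end of the cycle,
\[
w[n_3]=q[n_2]-\frac{\ell}{M}v[n_2],\qquad q[n_3]=w[n_3]+q[n_2]-w[n_2].
\]
In a successful cycle, \eqref{eq:err} gives $\osc q[n_2]\le2\epsilon V^0$, and
then
\[
\osc w[n_3]\le3\epsilon V^0,\qquad
V[n_3]\le\osc w[n_0]+9\epsilon V^0\le10V^0 .
\]
If the next cycle is successful as well, it ends with
$V\le\osc w[n_3]+9\epsilon V[n_3]\le93\epsilon V^0$. By \eqref{eq:gain}, both
cycles succeed with conditional probability at least $p^2$.

\emph{Step 4: conclusion.} Between pairs, $\rho$ is multiplied by some
$\vartheta\in(0,1]$. This replaces $(w,q)$ by
$(\vartheta w,\,q-(1-\vartheta)w)$ and does not increase $V$. Let $V_j$ and
$\bar V_j$ be the initial and the largest value of $V$ in pair $j$, both computed
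with the $\rho$ of that pair. Steps 2 and 3 give \eqref{eq:drift} with growth
constant $(18NB_j)^2$, contraction factor $93\epsilon_j$ and probability $p_j^2$.

In case (b), Lemma \ref{lem:drift}(b) applies once $H$ is large, so $V$ decays
exponentially. In case (a), the logarithm of the right side of \eqref{eq:M} is at
most $j^{1+o(1)}$. The conditions imposed at the start of the proof thus hold for
all large $j$, and Lemma \ref{lem:drift}(a) gives
$\bar V_j\le\exp(-j^{2-o(1)})$. Throughout pair $j$,
\[
\osc x[n]+\osc v[n]\le(1+M_jh)\bar V_j\le\exp(-j^{2-o(1)}),
\]
and the pair ends by time $2jM_jh=\exp(O(j^{3/2}))$. This is the stated decay at
the sampling instants.

Finally, pair $j$ has at most $2(\kappa_j+H_j)$ steps with nonzero input, and
there $|u_i|\le\kappa_j\bar d\bar V_j$. In both cases the decay therefore holds
between samples too, $u_i\to0$, and $\dot v_i$ is absolutely integrable. The
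velocities converge, and their limits agree.
\end{proof}

For fixed graphs we obtain an exact criterion.

\begin{corollary}\label{cor:fixed}
Let the graph be fixed, and let the gains be nonrandom and bounded, with
$|\beta_i[n]|\ge\ub$ for all $i$ and $n$. Consider algorithms in which $u_i$
depends only on time, on coin tosses and on the relative measurements of agent
$i$. Such an algorithm can achieve \eqref{eq:objsi} for SI agents, or
\eqref{eq:objdi} for DI agents, a.s.\ from every initial state if and only if the
graph has a spanning tree.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorems \ref{thm:si}(a) and \ref{thm:di}(a). A graph
without a spanning tree has two disjoint nonempty sets of nodes that receive no
edge from outside. Add $1$ to the initial positions in the first set and keep the
same tosses. No measurement in either set changes, so every difference of
positions between the sets changes by $1$ for all time. Consensus cannot hold
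a.s.\ from both initial states.
\end{proof}

\subsection{Necessity of randomization and of overshoot}

Let $\mathcal{B}$ be the set of nonrandom gains with $b_i(t)\in\{-1,1\}$ that are
constant on each sampling interval.

\begin{theorem}\label{thm:lower}
Consider the SI agents \eqref{eq:si} with $D:=x_1(0)-x_2(0)>0$. Let $u[n]$ be any
measurable function of $x[0],\dots,x[n]$ and of a random seed, so that the
algorithm may be centralized and use absolute states.
\begin{itemize}
\item[(a)] If the seed is not used, then \eqref{eq:objsi} fails for some gain in
$\mathcal{B}$.
\item[(b)] If \eqref{eq:objsi} holds a.s.\ for every gain in $\mathcal{B}$, then
for each $R\ge1$ there is a gain in $\mathcal{B}$ with
\[
\PP\Big(\sup_n|x_1[n]-x_2[n]|>RD\Big)\ge\frac{1}{3R}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Choose the signs recursively so that $\beta_1[n]u_1[n]\ge0$ and
$\beta_2[n]u_2[n]\le0$. This defines a gain in $\mathcal{B}$ for which
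$x_1-x_2\ge D$ at all times.

(b) On the $n$th interval give all agents the gain $s_n$, where the $s_n$ are
independent fair signs, independent of the seed. The gap $G=x_1-x_2$ satisfies
$G[n+1]=G[n]+s_nJ_n$, where $J_n=h(u_1[n]-u_2[n])$ is determined by the seed and
$s_0,\dots,s_{n-1}$. By Fubini's theorem, $G[n]\to0$ a.s. Let
$\tau=\inf\{n:|G[n]|>RD\}$ and consider the martingale
\[
Z_n=D+\sum_{k<\min\{n,\tau\}}s_kJ_k\mathbf{1}_{\{|J_k|\le2RD\}} .
\]
A step $k<\tau$ with $|J_k|>2RD$ forces $\tau=k+1$. Hence $Z_n=G[n]$ for
$n<\tau$, and $|Z_n|\le3RD$ for all $n$. On $\{\tau=\infty\}$ we have $Z_n\to0$.
Bounded convergence gives $D=\EE\lim_nZ_n\le3RD\,\PP(\tau<\infty)$. This
probability is an average over the sign sequences, so at least one sequence
satisfies the bound.
\end{proof}

\begin{remark}
By \eqref{eq:tail}, the memoryless law satisfies
$\PP(\sup_n|x_i[n]-x_k[n]|>R\osc x(0))\le2/R$ for every pair $i,k$, on every
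network. Theorem \ref{thm:lower}(b), applied to the two extreme agents, shows
that this is optimal up to a factor $6$. The proof of (a) also shows that the
gains cannot be allowed to depend on the current toss.
\end{remark}

\section{Examples}\label{sec:ex}

The examples are analytic and involve no numerical simulation.

\emph{Case 1.} Take four SI agents with the initial state
$x(0)=[-1,1.2,-3,1.5]^T$ and the gain magnitudes $1,4,3,6$ used in \cite{wps}.
Let $h=0.1$, and let an adversary reset all four signs at each sampling instant,
before the toss. Each topology consists of one edge, of weight $1$, of the ring
$1\to2\to3\to4\to1$. Every basis bicomponent is a single node, so the family has
no jointly strongly connected basis. Here $\Gamma=0.6$, and $g=1$ is allowed in
\eqref{eq:onesided}. If each topology is sampled infinitely often, then by
Theorem \ref{thm:min} all four states converge to $-3$ a.s. The probability that
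$x_4[n]$ ever reaches $42$ is at most $4.5/45=0.1$.

\emph{Case 2.} Let agent 2 observe a leader, agent 1, with weight $1$. Suppose
that $|\beta_2[n]|=\beta>0$ and $\gamma=g\beta<1$. If $x_2(0)>x_1(0)$, each step
of \eqref{eq:onesided} multiplies the gap by $1+\gamma$ or $1-\gamma$ with equal
probability. The mean gap stays constant, yet
\[
\lim_{n\to\infty}\frac1n\ln(x_2[n]-x_1[n])=\frac12\ln(1-\gamma^2)<0\quad\text{a.s.}
\]
If $x_2(0)<x_1(0)$, the one-sided law does nothing. A reordering step with
$\kappa\beta>1$ multiplies the gap by $1-\kappa\beta<0$ with probability $1/3$,
and so puts the leader at the minimum.

\section{Conclusion}\label{sec:concl}

Sampled SI and DI agents can agree almost surely without ever learning their
control directions. Relative measurements, private coins and a common step
counter suffice, provided the bounded gains do not anticipate the tosses and the
effective edges uniformly jointly contain a spanning tree with nonrandom roots.
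For SI agents, randomization and a heavy-tailed overshoot cannot be avoided.

Three limitations remain. Our lower bound on the success probability of a cycle
is exponentially small in $N\kappa$, so the rates in Theorems \ref{thm:si} and
\ref{thm:di} may set in only after very long transients. We do not know whether
roots that react to the tosses can be tolerated. Finally, measurement noise is
not covered, and it can make one-sided rules drift \cite{gasieniec}.

\appendices

\section{Proof of Lemma \ref{lem:graph}}\label{app:graph}
\begin{proof}
Put $\eta_i=\max_{l\in W}y_l-y_i$, which is nonnegative on $W$. For an edge
$(k,i)$ of $\mathcal{G}'$ and its Laplacian, all neighbors of $i$ lie in $W$, so
\[
\ua\,\eta_k\le\sum_la_{il}\eta_l=d_i\eta_i+(Ly)_i\le\bar d\,\eta_i+\delta .
\]
Take a path of at most $N-1$ edges from $o$ to a node of $W$ with $\eta_i=0$.
Applying this inequality backwards along the path gives $\eta_o\le C_0\delta$.
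For the second statement, apply the first to both $y$ and $-y$.
\end{proof}

\section{Proof of Lemma \ref{lem:drift}}\label{app:drift}
\begin{proof}
Let $Y_j$ be the least $y\ge0$ with $\bar V_j\le e^yA_jV_j$. By \eqref{eq:drift},
$\PP(Y_j>y\mid\F'_j)\le e^{-y/2}$. Hence $\EE(Y_j\mid\F'_j)\le2$ and
$\EE Y_j^2\le8$. Let $I_j$ be the indicator of $\{V_{j+1}\le\epsilon_jV_j\}$. Then
$V_{j+1}\le A_je^{Y_j}\epsilon_j^{I_j}V_j$, and so
\begin{equation}\label{eq:product}
\bar V_J\le V_{j_0}\exp\Big(\sum_{j=j_0}^{J}(\ln A_j+Y_j)
-\sum_{j=j_0}^{J-1}I_j\ln(1/\epsilon_j)\Big).
\end{equation}
Apply (M2) to $Y_j-\EE(Y_j\mid\F'_j)$ and to $I_j-\EE(I_j\mid\F'_j)$. The first
gives $\sum_{j=j_0}^JY_j\le2J+o(J)$ a.s.

In case (a), the second gives
$\sum_{J/2\le j<J}I_j\ge J^{1-o(1)}-o(J^{3/4})=J^{1-o(1)}$. The exponent in
\eqref{eq:product} is then at most $J^{1+o(1)}-J^{2-o(1)}$. In case (b), it gives
$\sum_{j=j_0}^{J-1}I_j\ge pJ-o(J)$. The exponent is then at most
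$(2+\ln A-p\ln(1/\epsilon))J+o(J)$.
\end{proof}

\section{Proof of Lemma \ref{lem:barrier}}\label{app:barrier}
\begin{proof}
(a) If all $z_k[n]\ge0$, then
$e_i[n]=\sum_ka_{ik}[n](z_i[n]-z_k[n])\le\bar dz_i[n]$. Thus
\[
|x_i(t)-x_i[n]|\le h\bar b\,g\,e_i^+[n]\le z_i[n],\qquad t\in[t_n,t_{n+1}],
\]
and nonnegativity follows by induction. The step size
$\Delta_i[n]=g|\beta_i[n]|e_i^+[n]\le z_i[n]$ and the sign of $\beta_i[n]$ are
$\F_n$-measurable. Given $\F_n$, we therefore have
$z_i[n+1]=z_i[n]\pm\Delta_i[n]$ with equal probabilities. Each $z_i[n]$ is a
bounded random variable, so $z_i$ is a martingale. The binomial series gives
$(\sqrt{1+a}+\sqrt{1-a})/2\le1-a^2/8$ for $0\le a\le1$. Hence
\begin{equation}\label{eq:decrement}
\EE(\Phi[n+1]\mid\F_n)\le\Phi[n]-Q[n],\qquad
Q[n]:=\sum_{i:\,z_i[n]>0}\frac{\Delta_i^2[n]}{8z_i^{3/2}[n]}\ge0 .
\end{equation}

(b) Choose $\theta>0$, depending only on the bounds, such that
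\[
\frac{\theta T}{\Gamma}\le1,\qquad
C_0\theta\Big(\frac1{\ub}+\frac{2\bar dT}{\Gamma}\Big)\le\frac12 .
\]
Put $y=z[n]$ and $Z=\max_iy_i$, and suppose that $y_{o[n]}=0$. There is nothing
to prove if $Z=0$, so let $Z>0$.

We claim that a.s.\ $\Delta_i[s]\ge\theta gZ$ for some agent $i$ and some
$s\in\{n,\dots,n+T-1\}$. Suppose not. Then
$\max_k|z_k[s]-y_k|\le\theta TZ/\Gamma$ at all these steps. If $(k,i)$ is
effective at such a step $s$, then $e_i[s]\le\theta Z/\ub$, and consequently
\[
(L[s]y)_i\le\theta Z\Big(\frac1{\ub}+\frac{2\bar dT}{\Gamma}\Big)\le\frac{Z}{2C_0}.
\]
Lemma \ref{lem:graph}, with $W=\mathcal{V}$ and root $o[n]$, gives $Z\le Z/2$.
This contradiction proves the claim.

At the first step $s$ with the claimed property, all
$z_k[s]\le Z+T\theta gZ\le2Z$. Since $\Phi[n]\le N\sqrt Z$,
\[
Q[s]\ge\frac{\theta^2g^2Z^2}{8(2Z)^{3/2}}\ge\frac{\theta^2g^2}{23N}\,\Phi[n].
\]
Thus $\sum_{s=n}^{n+T-1}Q[s]\ge c_1g^2\Phi[n]$ a.s., with $c_1=\theta^2/(23N)$.
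Summing \eqref{eq:decrement} over the $T$ steps gives
$\EE(\Phi[n+T]\mid\F_n)\le(1-c_1g^2)\Phi[n]\le e^{-c_1g^2}\Phi[n]$.
\end{proof}

\section{Proof of Lemma \ref{lem:reorder}}\label{app:reorder}
\begin{proof}
Define
\[
K=\frac{\bar d+1}{\ua},\qquad c_0=\min\Big\{1,\frac1{4C_0}\Big\},\qquad
\kappa_0=\max\Big\{\Gamma,\ (N-1)T,\ \frac{K+1}{c_0\ub}\Big\}.
\]
At each reordering step $n$ we prescribe an $\F_n$-measurable value of the vector
$\chi[n]$. The tosses follow all $\kappa$ prescriptions with conditional
probability $3^{-N\kappa}$. It suffices to show that $i^*$ is then at the minimum
at step $n_1$.

\emph{The prescription.} We maintain a set $W\ni i^*$ such that, with
$\omega=\osc_Wx$,
\begin{equation}\label{eq:inv}
x_k\ge\max_{i\in W}x_i+K\omega\qquad\text{for all }k\notin W .
\end{equation}
Initially $W=\mathcal{V}$. If $i^*$ is at the minimum, prescribe $\chi=0$, so
that it remains there. Otherwise \eqref{eq:inv} implies $\omega>0$. Call $i\in W$
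\emph{ready} if $|\beta_i[n]|\ge\ub$ and $|e_i[n]|\ge c_0\omega$. If no agent is
ready, prescribe $\chi=0$.

If some agent is ready, let $i$ be the ready agent of least index, and prescribe
$\chi_k=0$ for $k\ne i$. Choose $\chi_i=\pm1$ so that $i$ moves down if $i=i^*$
and up if $i\ne i^*$. The move has size at least
$\kappa\ub c_0\omega\ge(K+1)\omega$. If $i=i^*$, it arrives at the minimum. If
$i\ne i^*$, it arrives at least $K\omega$ above the previous maximum over $W$, and
we remove it from $W$. Neither $\omega$ nor the maximum over $W$ is now larger
than before the move, so \eqref{eq:inv} persists.

If $W=\{i^*\}$, then $i^*$ is at the minimum by \eqref{eq:inv}. At most $N-1$
moves are therefore needed. Since $\kappa\ge(N-1)T$, it remains to show that a
move occurs within any $T$ consecutive steps during which $i^*$ is not at the
minimum.

\emph{Some agent becomes ready.} Suppose that no agent is ready during $T$ such
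steps. Then $W$ and the state $y=x$ are constant. Let $(k,i)$ be effective at one
of these steps $s$, with $i\in W$. If $i$ had any neighbor outside $W$ at step
$s$, then \eqref{eq:inv} would give
\[
e_i[s]\le\bar d\omega-\ua K\omega=-\omega,
\]
and $i$ would be ready. Hence all neighbors of $i$ at step $s$, including $k$, lie
in $W$, and $|(L[s]y)_i|<c_0\omega$.

In particular, no effective edge enters $W$ from outside. The root given by
Assumption \ref{as:root} thus lies in $W$, as do its paths to the nodes of $W$.
Lemma \ref{lem:graph} yields $\omega\le2C_0c_0\omega\le\omega/2$, which contradicts
$\omega>0$.
\end{proof}

\section{Proof of Lemma \ref{lem:cycle}}\label{app:cycle}
\begin{proof}
Put $D=\osc x[n_0]$. If $D=0$, no agent moves and both statements hold, so let
$D>0$. A reordering step moves each agent by at most $\kappa\Gamma\osc x[n]$.
Hence $\osc x[n]\le BD$ for $n_0\le n\le n_1$. The descent is \eqref{eq:onesided}
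with $g=1/\kappa\le1/\Gamma$. During it, $\osc x\le\sum_iz_i$, and by Lemma
\ref{lem:barrier}(a) this sum is a nonnegative martingale with initial value at
most $NBD$. Applying (M1) conditionally on $\F_{n_1}$ gives \eqref{eq:harm}.

Let $\nu=\lfloor H/(NT)\rfloor$. The descent contains $N\nu$ disjoint windows of
$T$ steps. Some agent $i^*$ is the root $o[\cdot]$ of at least $\nu$ of them, and
by Assumption \ref{as:root} it can be chosen nonrandomly. By Lemma
\ref{lem:reorder}, the event $\{z_{i^*}[n_1]=0\}$ has conditional probability at
least $3^{-N\kappa}$. On this event $z_{i^*}$ stays zero. Use Lemma
\ref{lem:barrier}(b) on the $\nu$ windows and the supermartingale property
elsewhere to obtain
\[
\EE(\Phi[n_2]\mid\F_{n_1})\le e^{-c_1\nu/\kappa^2}\Phi[n_1]
\le e^{-c_1\nu/\kappa^2}N\sqrt{BD}=\tfrac12\sqrt{\epsilon D}.
\]
On the same event, Markov's inequality gives
$\osc x[n_2]\le\Phi^2[n_2]\le\epsilon D$ with conditional probability at least
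$1/2$. This proves \eqref{eq:gain}.
\end{proof}

\begin{thebibliography}{20}

\bibitem{moreau}
L.~Moreau, ``Stability of multiagent systems with time-dependent communication
links,'' \emph{IEEE Trans. Autom. Control}, vol.~50, no.~2, pp.~169--182, 2005.

\bibitem{renbeard}
W.~Ren and R.~Beard, ``Consensus seeking in multiagent systems under dynamically
changing interaction topologies,'' \emph{IEEE Trans. Autom. Control}, vol.~50,
no.~5, pp.~655--661, 2005.

\bibitem{nussbaum}
R.~Nussbaum, ``Some remarks on a conjecture in parameter adaptive control,''
\emph{Systems \& Control Letters}, vol.~3, no.~5, pp.~243--246, 1983.

\bibitem{ortega}
R.~Ortega, A.~Astolfi, and N.~Barabanov, ``Nonlinear PI control of uncertain
systems: An alternative to parameter adaptation,'' \emph{Systems \& Control
Letters}, vol.~47, no.~3, pp.~259--278, 2002.

\bibitem{chen}
W.~Chen, X.~Li, W.~Ren, and C.~Wen, ``Adaptive consensus of multi-agent systems
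with unknown identical control directions based on a novel Nussbaum-type
function,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~7, pp.~1887--1892,
2014.

\bibitem{peng}
J.~Peng and X.~Ye, ``Cooperative control of multiple heterogeneous agents with
unknown high-frequency-gain signs,'' \emph{Systems \& Control Letters}, vol.~68,
pp.~51--56, 2014.

\bibitem{psillakisPI}
H.~E. Psillakis, ``PI consensus error transformation for adaptive cooperative
control of nonlinear multi-agent systems,'' arXiv:1803.09362, 2018.

\bibitem{psillakis}
H.~E. Psillakis, ``Consensus in networks of agents with unknown high-frequency
gain signs and switching topology,'' \emph{IEEE Trans. Autom. Control}, vol.~62,
no.~8, pp.~3993--3998, 2017.

\bibitem{wps}
Q.~Wang, H.~E. Psillakis, and C.~Sun, ``Cooperative control of multiple agents
with unknown high-frequency gain signs under unbalanced and switching
topologies,'' arXiv:1805.02932, 2018.

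\bibitem{wzs}
Q.~Wang, Y.~Zheng, and C.~Sun, ``Adaptive consensus control for nonlinear
multi-agent systems with unknown control directions,'' in \emph{Proc. 38th
Chinese Control Conference}, 2019, pp.~5871--5874.

\bibitem{scheinker}
A.~Scheinker and M.~Krsti\'c, ``Minimum-seeking for CLFs: Universal semiglobally
stabilizing feedback under unknown control directions,'' \emph{IEEE Trans. Autom.
Control}, vol.~58, no.~5, pp.~1107--1122, 2013.

\bibitem{mao}
X.~Mao, ``Stochastic stabilization and destabilization,'' \emph{Systems \&
Control Letters}, vol.~23, no.~4, pp.~279--290, 1994.

\bibitem{ranade}
G.~Ranade and A.~Sahai, ``Control capacity,'' arXiv:1701.04187, 2017.

\bibitem{russo}
G.~Russo and R.~Shorten, ``On noise-induced synchronization and consensus,''
arXiv:1602.06467, 2016.

\bibitem{shi}
G.~Shi, A.~Proutiere, M.~Johansson, and K.~H. Johansson, ``Randomized consensus
with attractive and repulsive links,'' arXiv:1309.2574, 2013.

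\bibitem{cortes}
J.~Cort\'es, ``Distributed algorithms for reaching consensus on general
functions,'' \emph{Automatica}, vol.~44, no.~3, pp.~726--737, 2008.

\bibitem{proskurnikov}
A.~V. Proskurnikov, G.~Calafiore, and M.~Cao, ``Recurrent averaging inequalities
in multi-agent control and social dynamics modeling,'' arXiv:1910.14465, 2019.

\bibitem{durrett}
R.~Durrett, \emph{Probability: Theory and Examples}, 5th~ed. Cambridge University
Press, 2019.

\bibitem{revuz}
D.~Revuz and M.~Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd~ed.
Springer, 1999.

\bibitem{gasieniec}
L.~Gasieniec, {\L}.~Kuszner, P.~Spirakis, and G.~Stachowiak, ``Cooling noisy
population protocols -- Vanishing-gain averaging and localisation under
persistent errors,'' arXiv:2611.26266, 2026.

\end{thebibliography}
\end{document}
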